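# A Minimax Square-Root Law for GRPO Rollout Allocation: Exact Constants and the Price of Few Generation Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning post-training with Group Relative Policy Optimization (GRPO) must divide a rollout budget among prompts. The square-root law of Panaganti et al. (2026) minimizes a *variance proxy* over *fixed* group sizes. However, GRPO divides by the reward standard deviation, so finite groups also incur a bias that does not average out across the batch. We solve the allocation problem for the **true mean squared error**, with binary rewards, over all estimators and all adaptive allocations.

Fixed group sizes leave an error floor for every batch size $M$. With random group sizes, the minimax error is $\kappa/M$ times the square-root-law value, where $\kappa$ depends on the number of generation rounds. We prove that $\kappa\sim\frac14\ln M$ for **one round** and $\kappa\sim\ln M/\ln\ln M$ for **two rounds**. With **unlimited rounds** and at least six rollouts per prompt on average in each bin, $\kappa\to8/\pi$. We also find the order of $\kappa$ in between. It stays bounded exactly when $\Omega(\ln M)$ rounds are available.

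## 1 Introduction

GRPO (Shao et al., 2024) generates several responses per prompt, standardizes their rewards, and uses the results to weight score vectors. Generation is expensive, so it matters which prompts receive the rollouts. Panaganti et al. (2026, Theorem 4.2) sort prompts into bins and bound the gradient variance in bin $b$ by $v_b/n_b$, where $n_b$ is the group size. They show that $n_b\propto\sqrt{v_b}$ uniquely minimizes the resulting proxy under a mean budget.

That theorem optimizes an upper bound on the variance of one estimator. It does not control bias, and it does not exclude better estimators or allocations that react to observed rewards. Reacting also has a cost, because each reaction requires another round of generation.

We make three contributions.

1. **An error floor for fixed group sizes.** Whatever the estimator, the worst-case error does not vanish as the batch grows (Proposition 4.1).
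2. **A square-root law for the true error.** A sequential design is unbiased and attains the square-root-law value with $v_b=8G_b^2/\pi$, where $G_b$ bounds the scores (Theorem 4.2). Asymptotically, no procedure has a smaller constant, even if it is biased or moves budget between bins.
3. **The price of few rounds.** Our main result, Theorem 4.3, gives the exact asymptotic minimax error for one and two rounds, and its order for any number of rounds. The one-round case covers every allocation chosen before generation starts.

Proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 The Normalized GRPO Gradient

A rollout $y\sim\pi_\theta(\cdot\mid x)$ reveals a reward $r\in\{0,1\}$ and a score $S=\nabla_\theta\log\pi_\theta(y\mid x)\in\mathbb R^d$, with $\mathbb ES=0$. Rollouts are independent. Write $p=\mathbb Er$, $u=1-p$, $\mu_+=\mathbb E[S\mid r=1]$ and $\mu_-=\mathbb E[S\mid r=0]$, so that $p\mu_++u\mu_-=0$. The population GRPO gradient of the prompt is

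$$g(x)=\mathbb E\Big[\frac{r-p}{\sqrt{pu}}\,S\Big]=\sqrt{pu}\,(\mu_+-\mu_-),$$

with $g(x)=0$ if $p\in\{0,1\}$. It is the gradient of $2\arcsin\sqrt p$ (Davis and Recht, 2025).

A batch has $M$ prompts, a fraction $\bar q_b>0$ of which lie in bin $b\in\{1,\dots,B\}$. In bin $b$ we assume only that $\|S\|\le G_b$ for a known $G_b>0$. The target is $g=\frac1M\sum_i g(x_i)$.

### 2.2 The Variance Proxy

For $\mathbf n\in(0,\infty)^B$ and a mean budget $\bar n>0$, put

$$V(\mathbf n)=\sum_b\bar q_b\frac{G_b^2}{n_b},\qquad n_b^\star=\bar n\,\frac{G_b}{\sum_j\bar q_jG_j},\qquad V(\mathbf n^\star)=\frac{(\sum_b\bar q_bG_b)^2}{\bar n}.$$

The square-root law says that $\mathbf n^\star$ uniquely minimizes $V$ subject to $\sum_b\bar q_bn_b=\bar n$. In this setting the variance bound of Panaganti et al. is $\frac12(3\varepsilon^{-2}+5\varepsilon^{-1})^2\,V(\mathbf n)/M$, where $\varepsilon$ is the stabilizer added to the standard deviation.

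### 2.3 Generation Rounds and Minimax Risk

In each of its rounds, a *$K$-round procedure* requests finitely many rollouts of each prompt. Requests may depend on its own randomness and on all rewards and scores from earlier rounds. It then outputs any estimate $\hat g$. We allow $K=\infty$.

Let $\mathcal R_K$ be the infimum of the worst-case error $\sup\mathbb E\|\hat g-g\|^2$ over $K$-round procedures that use at most $M\bar n$ rollouts in expectation on every batch. Define $\mathcal R_K(\mathbf n)$ in the same way, with a separate budget $M\bar q_bn_b$ for each bin. A budget is *strict* if it holds on every run.

## 3 Method

Each design treats the prompts independently, with expected cost at most $n=n_b$ per prompt, and averages the outputs. The designs use the ratio

$$\gamma_z=\Gamma(z-\tfrac12)^2/\Gamma(z)^2,\qquad z\ge1.$$

The first two designs draw rollouts in pairs and are defined for large $M$. A pair is *mixed* if its rewards differ, which has probability $\lambda=2pu$. Let $T_k$ be the index of the $k$th mixed pair. Among the first $t$ pairs, let $\Delta_t$ be the mean score of the successes minus the mean score of the failures. Given a threshold $R$, put $w_t=4$ for $t\le R$ and $w_t=1$ otherwise.

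### 3.1 One Round: Heavy-Tailed Group Sizes

Take $R=\ln M$ and $c=n/(2\sum_{t\le M}w_t\gamma_t)$. Generate $N$ pairs, where

$$\mathbb P(N=t)=c\,w_t\gamma_t/t\qquad(1\le t\le M),$$

and $N=0$ with the remaining probability. If $k\ge1$ pairs are mixed, output

$$\frac{W\Delta_N}{\sqrt2},\qquad W=\frac1{4cw_N}\sqrt{\frac{\gamma_k}{\gamma_N}}.$$

Otherwise set $W=0$ and output zero.

### 3.2 Several Rounds: Enlarging Groups with Few Mixed Pairs

Let $2\le K=o(\ln M)$ and fix an integer $k\ge3$. Put

$$x=\frac{\ln M}{K},\qquad \rho=\Big\lceil\frac{x}{\ln^3x}\Big\rceil,\qquad R=\rho^{K-1},\qquad\Lambda=\ln R.$$

The first round generates $N\in\{0,\dots,M\}$ pairs, where

$$\mathbb P(N\ge1)=4c\Lambda,\qquad \mathbb P(N\ge j)=c/j\quad(2\le j\le M).$$

The constant $c\sim n/(2\ln M)$ is chosen in Appendix A.3 to meet the budget. While the number of mixed pairs is between $1$ and $k-1$, each further round multiplies the total number of pairs by $\rho$.

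The $k$th mixed pair is seen exactly on the event $\mathcal E=\{N\ge T_1,\ RN\ge T_k\}$. Given $T_k=t$, the earlier mixed pairs occupy a uniformly random subset of $\{1,\dots,t-1\}$. Hence $\chi_t=\mathbb P(\mathcal E\mid T_k=t)$ does not depend on the prompt. On $\mathcal E\cap\{T_k\le M\}$, output

$$\frac{W\Delta_{T_k}}{\sqrt2},\qquad W=\frac1{\chi_{T_k}}\sqrt{\frac{\gamma_{T_k}}{\gamma_k}}.$$

Otherwise set $W=0$ and output zero.

### 3.3 Unlimited Rounds: Waiting for a Reward to Recur

Put $\nu=n/2$. Draw a pilot size $N$ with mean $\nu$, supported on $\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$ if $\nu\ge3$ and on $\{0,3\}$ otherwise. Generate $(r_j,S_j)$ for $1\le j\le N$, and set $r_0=r_N$.

For each $j$ with $r_j\ne r_{j-1}$, start a separate *wait*, which generates fresh rollouts until the reward $r_j$ appears. Let $F_j$ count the misses and let $S_j'$ be the last score. Put

$$Z_j=(r_j-r_{j-1})\,a_{F_j}\frac{S_j+S_j'}2,\qquad a_f=\frac2{\sqrt\pi}\frac{\Gamma(f+3)}{\Gamma(f+5/2)},$$

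and $Z_j=0$ if $r_j=r_{j-1}$. Output $\nu^{-1}\sum_jZ_j$.

## 4 Analysis

### 4.1 Motivation: Why fixed group sizes are not enough

**Proposition 4.1 (Error floor).** Suppose a procedure never draws more than $n_b\in\mathbb N$ rollouts of a prompt in bin $b$. Then, for every $M$ and $K$, its worst-case mean squared error is at least $\big(\sum_b\bar q_bG_b/(36n_b)\big)^2$.

*Proof.* Appendix B.1.

Thus the true error of any fixed allocation exceeds $V(\mathbf n)/M$ by a factor of order $M$.

### 4.2 An unbiased design attains the square-root value

**Theorem 4.2 (Finite-sample guarantee).** For every $n>0$, the design of Section 3.3 has expected cost at most $n$ and is unbiased for $g(x)$. In bin $b$ its mean squared error is at most

$$\Big(\frac8\pi+(6-n)_+\Big)\frac{G_b^2}{n}.$$

In particular, if $\min_bn_b^\star\ge6$, then for every $M$,

$$\mathcal R_\infty\le\frac8\pi\cdot\frac{(\sum_b\bar q_bG_b)^2}{M\bar n}.$$

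*Proof.* Appendix A.5.

### 4.3 The minimax square-root law

**Theorem 4.3 (Main theorem).** Fix the bin fractions, score bounds and budgets. Let $M\to\infty$, with $K$ allowed to depend on $M$. Let $\kappa$ denote either

$$\frac{M\,\mathcal R_K(\mathbf n)}{V(\mathbf n)}\qquad\text{or}\qquad\frac{M\,\mathcal R_K}{V(\mathbf n^\star)},$$

and in the second case set $\mathbf n=\mathbf n^\star$.

**(a)** If $K=1$, then $\kappa=(\frac14+o(1))\ln M$.

**(b)** If $K=2$, then $\kappa=(1+o(1))\ln M/\ln\ln M$.

**(c)** If $2\le K=o(\ln M)$, then

$$\frac14-o(1)\le\kappa\cdot\frac{(K-1)\ln\big((\ln M)/K\big)}{\ln M}\le1+o(1).$$

**(d)** Always $\kappa\ge8/\pi-o(1)$. If $K=\Omega(\ln M)$, then $\kappa=O(1)$. If $K/\ln M\to\infty$ and $\min_bn_b\ge6$, then $\kappa\to8/\pi$.

For fixed $K$, parts (a)–(c) also hold with strict budgets.

*Proof.* Appendix A gives the upper bounds and Appendix B gives the lower bounds.

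**Implications for rollout budgeting.** Consider any of the three regimes with an exact constant. Any other split $\mathbf n\ne\mathbf n^\star$ of the same budget is asymptotically worse by at least the factor $V(\mathbf n)/V(\mathbf n^\star)>1$. Moving budget between bins after seeing rewards gains nothing to leading order. The square-root allocation is therefore the unique optimal split for the true error, provided that $n_b^\star$ is the *mean* of a random group size.

**Remark 4.4 (The stabilizer).** Replacing $\sqrt{pu}$ by $\sqrt{pu}+\varepsilon$ in the denominator moves $g(x)$ by at most $\varepsilon\|\mu_+-\mu_-\|\le2G_b\varepsilon$. Theorem 4.3 therefore also holds for the stabilized target when $\varepsilon=o(M^{-1/2})$.

## 5 Additional Related Work

### 5.1 Rollout Allocation and Stratified Sampling

The square-root rule goes back to Neyman (1934). Variance-based rollout rules include Yao et al. (2025), Nguyen et al. (2026) and Fang et al. (2026), and Xiong et al. (2025) sample rollouts sequentially. Zhou et al. (2026) bound the error of GRPO through U-statistics. Carpentier et al. (2015) and Zhao (2023) learn Neyman allocations for linear targets, where fixed sample sizes cause no bias.

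Davis and Recht (2025) show that fixed groups optimize polynomial objectives, and that waiting for successes is unbiased for the logarithmic objective. The objectives implied by reward-dependent sampling are studied in arXiv:2612.14065. To our knowledge, none of these works determines the minimax error of the normalized gradient or its dependence on the number of rounds.

### 5.2 Debiasing and Lower Bounds

Our designs build on von Neumann's pairing trick, inverse binomial sampling (Haldane, 1945; DeGroot, 1959) and inverse-probability weighting (Horvitz and Thompson, 1952). They also use randomized debiasing (McLeish, 2011; Rhee and Glynn, 2015) and geometric batching (Perchet et al., 2016). Ganesh and Aggarwal (2026) apply multilevel debiasing to nonlinear reinforcement learning objectives at logarithmic cost. Theorem 4.3 shows that, for GRPO, a logarithmic cost is unavoidable in one round and removable with enough rounds.

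The closest lower-bound work is Lee and Valiant (2021). They estimate the fraction of positive coins in a population, up to constant factors, and prove a logarithmic adaptivity gap. We borrow their idea of reducing many coins to one. Our version uses Fisher information and preserves constants. Proposition 4.1 uses moment matching as in Lepski et al. (1999).

## 6 Limitations and Future Work

**Scope.** We treat binary rewards and procedures that observe rewards and scores of on-policy rollouts. Bins constrain scores but not pass rates, and our hard instances use very small pass rates. Bins known to exclude extreme pass rates may be easier. We make no claim about final training accuracy.

**Remaining constants.** Part (c) leaves a factor of four for $K\ge3$. The exact constant is also open for $K\asymp\ln M$, and in part (d) for budgets below six. Part (d) concerns expected budgets only.

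**Practical batch sizes.** Proposition 4.1 and Theorem 4.2 hold for every $M$. The asymptotics in Theorem 4.3 set in slowly, so they should not be used to rank the designs at a few hundred prompts. We report no experiments.

## 7 Conclusion

The square-root split is minimax for the true error of the normalized GRPO gradient, but fixed group sizes cannot realize it. Random sizes restore consistency at a cost of exactly $\frac14\ln M$ to leading order. Logarithmically many generation rounds are necessary and sufficient to make that cost bounded.

## Appendix A. Upper Bounds

Since $\mathcal R_K\le\mathcal R_K(\mathbf n^\star)$, it suffices to treat per-bin budgets. Independent per-prompt outputs $\hat g_i$ satisfy

$$\mathbb E\|\hat g-g\|^2\le\frac1{M^2}\sum_i\operatorname{Var}\hat g_i+\max_i\|\mathbb E\hat g_i-g(x_i)\|^2,\tag{1}$$

where $\operatorname{Var}$ is the trace of the covariance.

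For a single prompt we scale to $G_b=1$. If $p\in\{0,1\}$, every design stops after one round and correctly outputs zero. Exchanging the two rewards changes the sign of both output and target, so we may assume $0<p\le\frac12$. All error terms below are uniform over prompts.

### A.1 Gamma ratios and mixed pairs

Log-convexity of $\Gamma$ shows that $\gamma_z$ is decreasing and that

$$\gamma_z\ge\frac1{z-1/2},\qquad \gamma_z\le\frac1{z-1}\quad(z>1).\tag{2}$$

Also $\gamma_1=\pi$ and $\gamma_2=\pi/4$. Put $\omega_k=\gamma_k/(4k)$. The recursion $\gamma_{k+1}=(1-\frac1{2k})^2\gamma_k$ gives $\omega_k=k\gamma_{k+1}-(k-1)\gamma_k$. Hence

$$\sum_{k=1}^s\omega_k=s\gamma_{s+1},\qquad\sum_{k\ge1}\omega_k=1.\tag{3}$$

**Lemma A.1.** Let $d_t=\min\{4,\,1+6\lambda+2/t\}$.

1. $\mathbb E\sqrt{\gamma_{T_k}/\gamma_k}=\sqrt\lambda$.
2. Condition on which pairs are mixed, with at least one among the first $t$. Then $\mathbb E\Delta_t=\mu_+-\mu_-$ and $\mathbb E\|\Delta_t\|^2\le d_t$.
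3. $\mathbb E[d_{T_k}/w_{T_k}]\le1+\min\{3,8k/R\}$.

*Proof.* By the negative binomial law and the binomial series, the first expectation equals

$$\lambda^k\sum_{j\ge0}\frac{\Gamma(k-\frac12+j)}{\Gamma(k-\frac12)\,j!}(1-\lambda)^j=\sqrt\lambda.$$

For the second claim, first condition on all rewards and let $N_-$ count the failures. The mean of $\Delta_t$ is $\mu_+-\mu_-=\mu_+/u$. Its second moment is at most

$$\frac{\|\mu_+\|^2}{u^2}+(1-\|\mu_+\|^2)+\frac1{N_-}\le\frac1{u^2}+\frac1{N_-}.$$

Convexity gives $u^{-2}\le1+6p\le1+6\lambda$. Given which pairs are mixed, each pair independently contains a failure with probability at least $\frac12$, and a mixed pair always does. So $N_-$ stochastically dominates $1+\mathrm{Bin}(t-1,\frac12)$, and $\mathbb E[1/N_-]\le2/t$. Also $\|\Delta_t\|\le2$.

For the third claim, the ratio is at most $1$ when $T_k\le R$. Otherwise it is at most $1+\min\{3,6\lambda+2/R\}$, and Markov's inequality gives $\lambda\,\mathbb P(T_k>R)\le k/R$. ∎

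Since $g(x)=\sqrt{\lambda/2}\,(\mu_+-\mu_-)$, the bias of either pair design has norm at most $\sqrt2\,|\mathbb EW-\sqrt\lambda|$.

### A.2 One round

The expected cost is $2\mathbb EN=n$, and (2) gives $c\sim n/(2\ln M)$. Let $b_{t,k}$ be the probability of $k$ mixed pairs among $t$, so that $b_{t,k}=\frac tk\mathbb P(T_k=t)$. Then

$$\mathbb EW=\sum_{t\le M}\sum_{k\ge1}\frac{\sqrt{\gamma_k\gamma_t}}{4t}\,b_{t,k}=\sum_k\omega_k\,\mathbb E\Big[\sqrt{\gamma_{T_k}/\gamma_k};\,T_k\le M\Big].$$

Without the restriction $t\le M$, this equals $\sqrt\lambda$ by (3) and Lemma A.1. The omitted terms total at most $\frac{\sqrt\pi}4\sum_{t>M}\sqrt{\gamma_t}/t=O(M^{-1/2})$.

The second moment of the output is at most

$$\sum_{t,k\ge1}\frac{\gamma_kd_t}{32\,c\,w_t\,t}\,b_{t,k}=\frac1{8c}\sum_k\omega_k\,\mathbb E\frac{d_{T_k}}{w_{T_k}}\le\frac{1+o(1)}{8c}=(1+o(1))\frac{\ln M}{4n},$$

by Lemma A.1 and dominated convergence. Now (1) gives the upper bound in (a).

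### A.3 Several rounds

Here $x\to\infty$, $\Lambda\sim(K-1)\ln x$ and $\rho\Lambda=O(\ln M/\ln^2x)$.

**Step 1: cost.** The first round uses $\mathbb EN=(1+o(1))\,c\ln M$ pairs. Later rounds occur only if $T_1\le N<T_k$, and they end with at most $\min\{\rho T_k,RN\}$ pairs. We have $\mathbb P(T_1\le j)\le\min\{1,\lambda j\}$ and $\mathbb E[T_k\mid T_1\le j]\le k/\lambda$. Given $N=j$, later rounds therefore use at most $\rho k\min\{1/\lambda,\ j,\ R\lambda j^2\}$ pairs in expectation.

Now $\mathbb P(N=1)\le4c\Lambda$, $\mathbb P(N=M)=c/M$, and $\mathbb P(N=j)\le c/j^2$ in between. Splitting at $1/(R\lambda)$ and $1/\lambda$ gives

$$\sum_{j\ge1}\min\Big\{\frac1{\lambda j^2},\frac1j,R\lambda\Big\}\le\Lambda+4.$$

So the expected number of later pairs is at most

$$5c\rho k(\Lambda+1)=O(c\ln M/\ln^2x).\tag{4}$$

Thus a choice $c=(1+o(1))\,n/(2\ln M)$ meets the budget for every prompt.

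**Step 2: inclusion probabilities.** For $k\le t\le R$, the event $\{T_1=1,N\ge1\}$ gives $\chi_t\ge4c\Lambda\frac{k-1}{t-1}$. For $R<t\le M$, a union bound gives

$$\mathbb P(T_1=j\mid T_k=t)\ge\frac{k-1}{t-1}\Big(1-\frac{(k-2)(j-1)}{t-2}\Big).$$

If $T_1=j\ge t/R$, then $\mathcal E$ has conditional probability $c/j$. Sum over $t/R\le j\le t/k$. The harmonic sum is at least $\ln(R/(2k))$, and the correction terms total at most $1$. Therefore

$$\chi_t\ge c\,\frac{k-1}{t-1}\big(\Lambda-\ln(2ek)\big).$$

In both ranges, $\chi_t\ge(1-o(1))\,c\Lambda w_t\frac{k-1}{t-1}$.

**Step 3: error.** By (2), $\gamma_t/\gamma_k\le k/(t-1)$. Lemma A.1 gives $|\mathbb EW-\sqrt\lambda|\le\sqrt{k/M}$. It also bounds the second moment of the output by

$$\frac12\mathbb E\Big[\frac{\gamma_{T_k}d_{T_k}}{\gamma_k\chi_{T_k}};\,T_k\le M\Big]\le\frac k{k-1}\cdot\frac{1+o(1)}{2c\Lambda}=\frac k{k-1}\cdot\frac{(1+o(1))\ln M}{n\Lambda}.$$

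Since $\ln M/\Lambda\to\infty$, the bias in (1) is negligible. As $k$ is arbitrary, the upper bounds in (b) and (c) follow.

### A.4 Strict budgets

Fix $K$ and $\xi\in(0,\frac13)$, and run the design with budgets $(1-3\xi)\mathbf n$. The first-round sizes are independent, with second moments $O(M/\ln M)$. By Chebyshev's inequality, with probability $1-o(1)$ they use at most a fraction $1-2\xi$ of every bin's budget. Redraw the sizes, before generating anything, until this holds. This multiplies the expectation of any nonnegative quantity by at most $1+o(1)$. Letting $\xi\to0$ settles $K=1$.

For $K\ge2$, also spend a fraction $\xi$ of the budget in round one on an independent strict one-round estimate. Return that estimate if later rounds would need more than the remaining fraction $\xi$ in some bin. By (4) and Markov's inequality, this has probability $O((\ln\ln M)^{-2})$. It adds $O(\ln M/(\ln\ln M)^2)$ to $\kappa$, which is negligible. Again let $\xi\to0$.

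### A.5 Proof of Theorem 4.2

**Step 1: cost and mean.** Each pilot position starts a wait for a success with probability $pu$, and a wait for a failure with probability $pu$. The expected cost is $\nu(1+pu/p+pu/u)=n$.

We have $\frac32a_0=\frac8\pi$ and $(f+\frac32)a_f=(f+2)a_{f-1}$. Differentiating both sides therefore verifies

$$I(s):=\frac8\pi\int_0^s\sqrt{v(1-v)}\,dv=(s(1-s))^{3/2}\sum_{f\ge0}a_fs^f\qquad(0\le s<1).$$

So the means of $a_F$ in waits for a success and for a failure are

$$\alpha_+=\frac{pI(u)}{(pu)^{3/2}},\qquad\alpha_-=\frac{uI(p)}{(pu)^{3/2}}.$$

Since $I(p)+I(u)=1$ and $p\mu_+=-u\mu_-=\sqrt{pu}\,g(x)$, we get

$$\mathbb EZ_j=pu(\alpha_+\mu_+-\alpha_-\mu_-)=g(x).$$

**Step 2: covariances.** Fix $N\ge3$. Terms that are not cyclically adjacent are independent. Adjacent terms are both nonzero only on the reward patterns $010$ and $101$, which have total probability $pu$. Hence

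$$\mathbb E\langle Z_j,Z_{j+1}\rangle=-pu\,\alpha_+\alpha_-\langle\mu_+,\mu_-\rangle=\beta\|g(x)\|^2,\qquad\beta=\frac{I(p)I(u)}{pu}.$$

Thus $\operatorname{Var}\sum_jZ_j=Nv$, where $v=\mathbb E\|Z_1\|^2+(2\beta-3)\|g(x)\|^2$.

Put $z=(u-p)^2=1-4pu$. A change of variables gives $(I(u)-I(p))^2=z\Phi(z)$, where

$$\Phi(z)=\frac{16}{\pi^2}\int_0^1\!\!\int_0^1\sqrt{(1-zs^2)(1-zs'^2)}\,ds\,ds'.$$

The integrand is a geometric mean of affine functions of $z$, so $\Phi$ is concave on $[0,1]$. Since $\Phi(0)>\frac85$ and $\Phi(1)=1$, we have $\Phi(z)\ge1+\frac35(1-z)$. Therefore

$$\beta=\frac{1-z\Phi(z)}{1-z}\le1-\tfrac35z.\tag{5}$$

**Step 3: second moments.** The identity

$$(f+3)^2(f+\tfrac73)-(f+\tfrac52)^2(f+\tfrac{10}3)=(f+2)/12$$

shows that $a_f^2/(f+\frac73)$ increases to its limit $4/\pi$. So $a_f^2\le\frac4\pi(f+\frac73)$.

Put $t=p/u\le1$ and $y=\|\mu_+\|^2\le1$. Then $\|\mu_-\|^2=t^2y$ and $\|g(x)\|^2=ty$. Given the rewards, $(S_j+S_j')/2$ has second moment at most $(1+\|\mu_\pm\|^2)/2$. The mean numbers of misses are $u/p$ and $p/u$. Hence

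$$v\le\frac2\pi\Big[(u^2+\tfrac73pu)(1+y)+(p^2+\tfrac73pu)(1+t^2y)\Big]+(2\beta-3)ty.$$

We claim that the right side is at most $4/\pi-ty/12$. Both expressions are affine in $y$, so it suffices to check the endpoints. At $y=0$ the bracket is $1+\frac83pu<2$. At $y=1$ it equals

$$2+t\big(3u^2-pu+(\tfrac73+t)p^2\big)\le2+t\big(3-\tfrac{20}3pu\big)=2+t\big(\tfrac43+\tfrac53z\big),$$

where we used $t\le1$ and $p^2\le pu$. By (5), the right side is then at most

$$\frac4\pi+t\Big(\frac8{3\pi}-1+\Big(\frac{10}{3\pi}-\frac65\Big)z\Big)\le\frac4\pi-\frac t{12}.$$

This proves $v\le4/\pi-\|g(x)\|^2/12$.

**Step 4: random pilot size.** The output is unbiased, with variance $\nu^{-1}\big(v+\|g(x)\|^2\operatorname{Var}(N)/\nu\big)$. The ratio $\operatorname{Var}(N)/\nu$ is at most $\frac1{12}$ if $\nu\ge3$, and equals $3-\nu$ otherwise. Since $\|g(x)\|\le1$, the per-prompt bound follows. Then (1) gives the batch bound. ∎

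### A.6 Logarithmically many rounds

The case $K=\infty$ is Theorem 4.2. For finite $K$, put $\rho=M^{3/(K-1)}$ and run the design of Section 3.3 with budgets $\mathbf n/\rho$. Generate the pilots in round one. In round $l+1$, extend each unfinished wait to $\lfloor\rho^l\rfloor$ rollouts. A wait of length $T$ then consumes at most $\rho T$ rollouts, so the budget is met.

If some wait exceeds $M^3$, output zero for the whole batch. A given pilot position starts such a wait with probability $pu(u^{M^3}+p^{M^3})\le2M^{-3}$. This event therefore adds only $O(M^{-2})$ to the error. Thus

$$\kappa\le\rho\Big(\frac8\pi+\max_b(6-n_b/\rho)_+\Big)+o(1).$$

The factor $\rho$ is bounded if $K=\Omega(\ln M)$ and tends to $1$ if $K/\ln M\to\infty$. This proves the upper bounds in (d).

## Appendix B. Lower Bounds

Scalar scores suffice. For $\lambda\in[0,1]$ and $m\in\{-1,1\}$, define a prompt in bin $b$ as follows. The score is uniform on $\{-G_b,G_b\}$. If its sign is $m$, the reward is Bernoulli$(\lambda)$, and otherwise the reward is zero. Then $p=\lambda/2$ and

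$$g(x)=mG_bf(\lambda),\qquad f(\lambda)=\sqrt{\lambda/(2-\lambda)}.$$

### B.1 Proof of Proposition 4.1

**Step 1: polynomial approximation.** Let $\epsilon=1/(36n)$. Suppose a polynomial $P$ of degree at most $n$ has $P(0)=0$ and $|P-f|\le\epsilon$ on $[0,1]$. The odd polynomial $Q(s)=P(s^2)/s$ then satisfies $|Q(s)-(2-s^2)^{-1/2}|\le\epsilon/s$ for $0<s\le1$. Hence $|Q|\le\frac43$ on $3\epsilon\le|s|\le1$, and $Q(3\epsilon)\ge2^{-1/2}-\frac13>\frac13$.

Bernstein's inequality states that $|Q'(s)|\le\deg(Q)\|Q\|_\infty/\sqrt{1-s^2}$, with the norm taken on $[-1,1]$. It gives $|Q(s)|\le9n\epsilon\|Q\|_\infty=\|Q\|_\infty/4$ for $|s|\le3\epsilon$. So $\|Q\|_\infty\le\frac43$ and $Q(3\epsilon)\le\frac13$, a contradiction.

**Step 2: indistinguishable priors.** By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ of total variation one annihilates $\lambda,\dots,\lambda^n$ and has $\int f\,d\nu\ge\epsilon$. Define two priors by drawing $\lambda\sim|\nu|$ and setting $m=\pm\frac{d\nu}{d|\nu|}(\lambda)$.

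For any sequence of $n$ rollouts, the probabilities under $(\lambda,1)$ and $(\lambda,-1)$ differ by a polynomial in $\lambda$ of degree at most $n$ that vanishes at zero. So both priors give the same law of $n$ rollouts.

Apply this independently to every prompt, with $n=n_b$ and a common choice of sign. The estimate has the same law under both choices. The two means of $g$ are opposite, with magnitude at least $\sum_b\bar q_bG_b/(36n_b)$. Jensen's inequality finishes the proof. ∎

### B.2 From a batch to a single coin

Let $\Pi$ be a prior on $[0,1]$, and write $\Pi[\cdot]$ for its integrals. Let $A\subseteq[\lambda_0,1]$ be an interval with $\lambda_0>0$, and put $\phi(\lambda)=\lambda^{-1/2}\mathbf 1_A(\lambda)$. All of these may depend on $M$.

Draw $\lambda\sim\Pi$ and flip a coin of bias $\lambda$ under a deterministic $K$-round rule. Let $\sigma$ be the number of flips, $D$ the event that some flip succeeds, and $J$ the final posterior mean of $\phi$.

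**Lemma B.1.** Suppose that $\mathbb E[J^2;D]\le\iota\,\mathbb E\sigma$ for every such rule. Put $\iota'=\iota+\Pi[\lambda\mathbf 1_A]/\delta'$, where $\delta'=1$ if $K=1$ and $\delta'=\Pi\{0\}>0$ otherwise. If $M\lambda_0\iota'\to\infty$, then

$$\sqrt\kappa\ge(1-o(1))\frac{\Pi(A)}{\sqrt{\iota'}}-\max_bG_b\sqrt{\frac{\Pi[\lambda]}{V(\mathbf n)}}.$$

*Proof.* **Step 1: one prompt.** Draw $\lambda\sim\Pi$ and an independent uniform $m$, and put $h=\sqrt2\,m\phi(\lambda)$. Consider a deterministic $K$-round rule that takes $\tau$ rollouts, with $\mathbb E\tau<\infty$. Let $H$ be the final posterior mean of $h$. We show that

$$\mathbb EH^2\le\iota'\,\mathbb E\tau.\tag{6}$$

Regard the rollouts of sign $m$ as the flips of the coin. Given $m$ and the entire sign sequence, the rule is a deterministic $K$-round rule for that coin. A success reveals $m$, so $H^2=2J^2$ on $D$. Wald's identity gives $\mathbb E\sigma=\mathbb E\tau/2$. Hence $\mathbb E[H^2;D]\le\iota\,\mathbb E\tau$.

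Now take a history with no success and sign counts $t_+,t_-$, and let $s=\min(t_+,t_-)$. Its likelihood $\ell$, relative to the law $\mathbb Q$ at $\lambda=0$, satisfies

$$\ell\ge\tfrac12\Pi[(1-\lambda)^s],$$

$$|\ell H|=\frac{\big|\Pi\big[\phi\,\big((1-\lambda)^{t_+}-(1-\lambda)^{t_-}\big)\big]\big|}{\sqrt2}\le\frac{|t_+-t_-|}{\sqrt2}\,\Pi\big[\sqrt\lambda\,\mathbf 1_A(1-\lambda)^s\big].$$

By Cauchy–Schwarz, $\ell H^2\le(t_+-t_-)^2\,\Pi[\lambda\mathbf 1_A]$. Wald's second identity gives $\mathbb E[H^2;D^c]\le\Pi[\lambda\mathbf 1_A]\,\mathbb E_{\mathbb Q}\tau$. Finally $\mathbb E_{\mathbb Q}\tau\le\mathbb E\tau/\delta'$, because $\tau$ is constant when $K=1$ and $\Pi\{0\}=\delta'$ otherwise. This proves (6).

**Step 2: information in the batch.** Write $V=V(\mathbf n)$, and put $c_i=G_b/n_b$ for a prompt $i$ in bin $b$. Let $\tau_i$ be its number of rollouts. Either kind of budget implies

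$$\sum_ic_i^2\,\mathbb E\tau_i\le MV.\tag{7}$$

For the global budget, this holds because all $c_i$ are equal at $\mathbf n^\star$.

Fix $\zeta\in(0,1)$ and let $|\eta|\le\eta_0=\zeta\sqrt{\lambda_0/2}/\max_ic_i$. Draw the prompts independently, tilting the prior of prompt $i$ by the factor $1+\eta c_ih\in[1-\zeta,1+\zeta]$. Let $H_i$ be the untilted posterior mean of $h$ given the rollouts of prompt $i$.

Given the procedure's random seed, the probability of a transcript factors over prompts. Its likelihood ratio against $\eta=0$ is therefore $\prod_i(1+\eta c_iH_i)$. This is a polynomial in $\eta$ with bounded coefficients, and it is bounded away from zero. We may thus differentiate under the expectation. The Fisher information, computed as minus the expected second derivative of the log-likelihood, is

$$\mathcal I(\eta)=\sum_ic_i^2\,\mathbb E_\eta\frac{H_i^2}{(1+\eta c_iH_i)^2}.$$

Let $\mathbb E'$ denote expectation with the tilt removed from prompt $i$ alone. Given the seed and the complete rollout streams of the other prompts, the procedure is a deterministic $K$-round rule for prompt $i$. By (6),

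$$\mathbb E_\eta\frac{H_i^2}{(1+\eta c_iH_i)^2}\le\frac{\mathbb E'H_i^2}{1-\zeta}\le\frac{\iota'\,\mathbb E'\tau_i}{1-\zeta}\le\frac{\iota'\,\mathbb E_\eta\tau_i}{(1-\zeta)^2}.$$

With (7), this gives $\mathcal I(\eta)\le\iota'MV/(1-\zeta)^2$.

**Step 3: van Trees.** Give $\eta$ the density $\eta_0^{-1}\cos^2(\pi\eta/(2\eta_0))$ on $[-\eta_0,\eta_0]$. The van Trees inequality (Gill and Levit, 1995) says that, in such a smooth family, every estimator of $C\eta$ has average squared error at least $C^2/(\sup_\eta\mathcal I(\eta)+\pi^2/\eta_0^2)$.

Here $\mathbb E_\eta g=C\eta$, with $C=V\,\Pi[\sqrt2\,\phi f]\ge V\,\Pi(A)$. The tilt leaves the law of each $\lambda$ unchanged, and $f^2\le\lambda$. So $\operatorname{Var}_\eta g\le\max_bG_b^2\,\Pi[\lambda]/M$. The triangle inequality in $L^2$ now bounds the worst-case root mean squared error from below by

$$\frac{V\,\Pi(A)}{\sqrt{\iota'MV/(1-\zeta)^2+\pi^2/\eta_0^2}}-\max_bG_b\sqrt{\frac{\Pi[\lambda]}M}.$$

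By assumption $\eta_0^{-2}=o(M\iota')$, and $\zeta$ is arbitrary. ∎

### B.3 One round

In this subsection and the next, put $\lambda_0=(\ln M)^2/M$, $L=\ln(1/\lambda_0)\sim\ln M$ and $A=[\lambda_0,1/L]$. Let $\Pi$ have an atom of mass $\delta$ at zero and density $(1-\delta)/(L\lambda)$ on $[\lambda_0,1]$. Then

$$\Pi(A)\to1-\delta,\qquad\Pi[\lambda]\le1/L,\qquad\Pi[\lambda\mathbf 1_A]\le1/L^2.$$

A particular sequence of $s$ flips with $k\ge1$ successes has probability at most

$$\frac{1-\delta}L\int_0^1\lambda^{k-1}(1-\lambda)^{s-k}\,d\lambda=\frac{1-\delta}{Lk\binom sk}.$$

Its posterior is $\mathrm{Beta}(k,s-k+1)$ conditioned on $\lambda\ge\lambda_0$. Removing the conditioning increases the mean of $\lambda^{-1/2}$, so $J^2\le\gamma_k/\gamma_{s+1}$. If the rule stops at this sequence, its contribution to $\mathbb E[J^2;D]$ is therefore at most

$$\frac{1-\delta}L\cdot\frac{4\omega_k}{\binom sk\gamma_{s+1}}.\tag{8}$$

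For $K=1$ take $\delta=0$. The number of flips is a constant $s$. Summing (8) over all sequences and using (3) gives $\mathbb E[J^2;D]\le4s/L$. Lemma B.1 with $\iota=4/L$ proves the lower bound in (a).

### B.4 Several rounds

Let $K\ge2$, $\delta>0$ and $\rho\ge1$. Let $t_1$ be the size of the first round, and let $t_*$ be the total number of flips when all of them fail. Then

$$\mathbb E\sigma\ge t_1+\delta(t_*-t_1)\ge\delta t_*.\tag{9}$$

For $t\le t_*$, let $s(t)$ be the total number of flips on the path whose only success is flip $t$. Write $\epsilon=(1-\delta)/L$. A particular sequence of length $s$ with exactly one success has probability

$$\psi(s)=\Pi[\lambda(1-\lambda)^{s-1}]=\epsilon(1-\lambda_0)^s/s.$$

**Step 1: exactly one success.** There are $t_*$ such final sequences. By (8) and (3), each contributes at most $4\epsilon$.

**Step 2: at least two successes.** The first two successes are observed at flips $t$ and $s+1$ only if $t\le s<s(t)$. Given $\lambda$, this has probability $\lambda^2(1-\lambda)^{s-1}$. Jensen's inequality and $\phi^2\le1/\lambda$ bound the total contribution by

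$$\sum_{t\le t_*}\ \sum_{s=t}^{s(t)-1}\psi(s).$$

Split each inner sum according to the rounds on the one-success path. The round containing flip $t$ ends by flip $t_*$. These rounds therefore contribute at most $\epsilon\sum_{t\le t_*}\sum_{s=t}^{t_*-1}1/s\le\epsilon t_*$ in total.

A later round that raises the number of flips from $a$ to $a'$ contributes at most

$$a\psi(a)\Big(1+\ln\frac{a'}a\Big)\le\epsilon(1+\ln\rho)+\frac{(a'-a)\psi(a)}\rho,$$

because $\ln y\le\ln\rho+(y-1)/\rho$. Summed over $t$ and over later rounds, the terms $(a'-a)\psi(a)$ give the expected number of flips in rounds that begin with exactly one success. Their sum is thus at most $\mathbb E\sigma$.

**Step 3: counting rounds.** There are $K-1$ later rounds if $t\le t_1$, and at most $K-2$ otherwise. By (9), Lemma B.1 applies with

$$\iota=\frac{1-\delta}L\Big[\frac5\delta+(1+\ln\rho)\max\Big\{K-1,\frac{K-2}\delta\Big\}\Big]+\frac1\rho.$$

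Take $\rho=L/K\to\infty$. For $K=2$ we get $\iota'=(1-\delta+o(1))\ln L/L$, so $\kappa\ge(1-\delta-o(1))L/\ln L$. Letting $\delta\to0$ proves the lower bound in (b). For general $K=o(\ln M)$, the choice $\delta=\frac12$ gives $\iota'\le(1+o(1))(K-1)\ln(L/K)/L$. This proves the lower bound in (c).

### B.5 Unlimited rounds

Fix $a,\delta\in(0,\frac12)$. Let $\Pi$ put mass $\delta$ at zero and otherwise be $\mathrm{Beta}(a,1)$. Take $\lambda_0=M^{-1/2}$ and $A=[\lambda_0,1]$. Then $\Pi(A)\to1-\delta$ and $\Pi[\lambda]\le a$. Consider any rule with $\mathbb E\sigma<\infty$.

**Step 1: a dominating martingale.** After $s$ flips with $k\ge1$ successes, the posterior is $\mathrm{Beta}(\alpha,z-\alpha)$, with $\alpha=k+a$ and $z=s+1+a$. On $D$,

$$0\le J\le\tilde J:=\mathbb E[\lambda^{-1/2}\mid\text{flips}]=\sqrt{\gamma_\alpha/\gamma_z}.$$

From the first success onward, $\tilde J$ is a martingale. Its next two possible values differ by $\tilde Jz/(2\alpha(z-\frac12))$, and the success probability is $\alpha/z$. By (2), its one-step variance is

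$$\frac{\gamma_\alpha}{4\alpha}\cdot\frac{z-\alpha}{\gamma_z(z-\frac12)^2}\le\frac{\gamma_\alpha}{4\alpha}\le\begin{cases}\pi/4,&k=1,\\ \pi/32,&k\ge2.\end{cases}$$

**Step 2: its initial value.** The first success occurs at flip $t$ with probability at most $a/t$, and then $\tilde J^2\le\pi(t+1)\le2\pi t$. The all-failure path has length at most $\mathbb E\sigma/\delta$. So the initial value contributes at most $(2\pi a/\delta)\,\mathbb E\sigma$ to the second moment on $D$.

**Step 3: time spent between successes.** Let $N_0$, $N_1$ and $N_2$ count the flips preceded by zero, one, and at least two successes. Given $\lambda>0$,

$$\lambda\,\mathbb EN_1=\mathbb P(\text{at least two successes})\le\mathbb P(\text{at least one success})=\lambda\,\mathbb EN_0.$$

Given $\lambda=0$, we have $N_1=0$. Hence $\mathbb EN_1\le\frac12\mathbb E(N_0+N_1)$. Optional stopping at bounded times, followed by Fatou's lemma, gives

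$$\mathbb E[J^2;D]\le\frac{2\pi a}\delta\,\mathbb E\sigma+\frac\pi4\,\mathbb EN_1+\frac\pi{32}\,\mathbb EN_2\le\Big(\frac\pi8+\frac{2\pi a}\delta\Big)\mathbb E\sigma.$$

Apply Lemma B.1 with $K=\infty$. Let $M\to\infty$, then $a\to0$, and then $\delta\to0$. This gives $\liminf\kappa\ge8/\pi$ for unlimited rounds, and hence for every $K$. The proof of Theorem 4.3 is complete. ∎
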